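# The Cost of the Knowledge Gradient When the Alternatives Are Paths

Claude

*Autonomous unpublished manuscript*

We consider Bayesian ranking and selection among the paths through an acyclic network with $m$ arcs, and ask whether the knowledge-gradient policy can be computed without listing the paths. The knowledge gradient of one measurement can be found to relative accuracy $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$, and to high precision in time $m^{O(\log m)}$. We prove that both bounds are optimal, up to the constants in their exponents, under the Exponential Time Hypothesis, even when the arcs are independent. Finding the best measurement is harder. With independent arcs and $L$-bit data it can be approximated within a factor $O(L)$, and a factor $L^{1-\delta}$ is NP-hard. With correlated arcs even a factor $2^{cL}$ is NP-hard. Our construction also shows that the known quasi-polynomial algorithm for the most reliable route under normal travel times is optimal.

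*Key words:* ranking and selection; knowledge gradient; parametric shortest paths; computational complexity

---

## 1. Introduction

Suppose that we must commit to a route through a road network, and may first time a few trial runs. Routes that share a road have correlated travel times, so each run tells us about many of them. This is one of the examples with which Frazier et al. (2009) motivate the correlated knowledge-gradient (KG) policy. That policy gives each possible measurement a *KG factor*, the expected gain in the best posterior mean, and makes the measurement whose factor is largest.

Their algorithm reaches a decision in $O(M^2\log M)$ operations for $M$ alternatives. A network with $m$ arcs, however, can have $2^{m/2}$ routes. The belief has only $O(m^2)$ parameters, and the best route under it is found by one shortest-path computation. It is therefore natural to ask whether the policy can be computed in time polynomial in $m$. The question has two parts.

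- **Evaluation:** compute the KG factor of a given path. We show that accuracy $\varepsilon$ costs a power of $1/\varepsilon$ until the cost reaches $m^{\Theta(\log m)}$, where it essentially stops growing. The lower bound assumes the Exponential Time Hypothesis.
- **Selection:** find the path with the largest factor. We show that this is NP-hard even with independent arcs, and we determine how well it can be approximated.

The closest work on learning is by Ryzhov and Powell. They measure single arcs under independent beliefs, where the factor reduces to a comparison of two paths (Ryzhov and Powell, 2011). For linear programs with correlated costs, they compute the factor by listing the breakpoints of a parametric program (Ryzhov and Powell, 2012). Negoescu et al. (2011) exploit linear structure in drug discovery but still pass through a list of compounds, and Ungredda et al. (2022) study fast approximations on continuous domains. Krause and Guestrin (2009) prove hardness results for the value of information in discrete graphical models. We know of no earlier lower bound for computing the KG factor.

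The KG factor is a Gaussian integral of the value function of a parametric shortest-path problem. That function has at most $m^{O(\log m)}$ linear pieces (Gusfield, 1980), and it can have $m^{\Omega(\log m)}$ (Carstensen, 1983; Mulmuley and Shah, 2001; Gajjar and Radhakrishnan, 2019). The latter bound shows that listing the pieces is slow. It does not show that integrating them is slow, since dynamic programs routinely sum over more objects than they could list. Our main result closes this gap.

Our construction borrows its recursive layout, with parallel tracks and mirrored copies, from Carstensen and from Mulmuley and Shah. Testing consistency against a parabola is an idea from the NP-hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996) for general polytopes. What is new is a network whose extreme paths touch a parabola exactly at the solutions of an arbitrary binary constraint problem, together with a way to detect that contact from an integral.

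Section 2 sets out the model. Section 3 treats evaluation and Section 4 treats selection. The longer proofs are in the Supplement.

## 2. Model

We are given an acyclic directed graph with a source, a sink and $m$ arcs, each lying on some source–sink path. The arc rewards, which may be read as negative travel times, form a vector $\xi\sim\mathcal N(\alpha,\Gamma)$ with $\Gamma$ positive semidefinite. The arcs are *independent* if $\Gamma$ is diagonal.

The alternatives are the source–sink paths, written as vectors $y\in\{0,1\}^m$, and their values are $\theta_y=y'\xi$. Measuring path $x$ reveals $\theta_x$ plus independent normal noise of variance $\lambda>0$. The posterior on $\xi$ is again normal, so one description covers every time step.

Put $s_x=\sqrt{\lambda+x'\Gamma x}$ and let $Z$ be standard normal. The KG factor of Frazier et al. (2009) becomes

$$
\nu(x)=\mathbb E\Big[\max_y\Big(y'\alpha+\frac{y'\Gamma x}{s_x}Z\Big)\Big]-\max_y y'\alpha. \tag{1}
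$$

Each path $y$ thus contributes a line in $Z$, and $\nu(x)$ integrates the upper envelope of these lines.

Let $\varphi$ and $\Phi$ be the normal density and distribution function, and let $f(z)=\varphi(z)+z\Phi(z)$. For $c\ge0$,

$$
f(-c)=\mathbb E(Z-c)^+=\int_c^\infty\Phi(-z)\,dz=\varphi(c)\int_0^\infty u\,e^{-cu-u^2/2}\,du. \tag{2}
$$

In particular, $f(-c)/\varphi(c)$ is decreasing and at most $1/c^2$.

### 2.1. Measuring computational cost

We let $L$ be an integer such that $m\le2^L$, and such that $\lambda$ and all entries of $\alpha$ and $\Gamma$ are multiples of $2^{-L}$ of size at most $2^L$.

A factor can be extremely small. To *evaluate $\nu(x)$ to accuracy $\varepsilon\le1/2$* therefore means to report that it is zero or to return $\log\nu(x)$ within $\varepsilon$. Standard power series and asymptotic series evaluate $\log f(-c)$ in time polynomial in the length of $c^2$ and in $\log(1/\varepsilon)$.

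We use three published hardness results.

- **(H1)** Under the Exponential Time Hypothesis (ETH), there is $c_0>0$ such that 3-colorability of $N$-vertex graphs cannot be decided in time $O(2^{c_0N})$ (Impagliazzo et al., 2001).
- **(H2)** For every $\delta>0$, approximating the maximum independent set of an $n$-vertex graph within a factor $n^{1-\delta}$ is NP-hard (Zuckerman, 2007).
- **(H3)** Approximating the maximum cut within any fixed ratio larger than $16/17$ is NP-hard (Håstad, 2001).

## 3. Evaluating the knowledge gradient

### 3.1. Computation

Fix $x$, write $b=\Gamma x$ and $s=s_x$, and let $y^*$ maximize $y'\alpha$. Define

$$
G(w)=\max_y\,(y-y^*)'(\alpha+wb).
$$

This function is convex and nonnegative, $G(0)=0$, and $\nu(x)=\mathbb E\,G(Z/s)$. Let $\beta(w)$ be its right derivative. Integration by parts gives

$$
\mathbb E\big[G(Z/s);\,Z>0\big]=\frac1s\int_0^\infty\beta(z/s)\,\Phi(-z)\,dz. \tag{3}
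$$

The half $Z<0$ is handled by replacing $b$ with $-b$.

On $[0,\infty)$, the function $\beta$ is nondecreasing, with values in $\{0\}\cup[2^{-L},2^{3L+1}]$. Take $\varepsilon$ to be a power of two. Let $\ell_1<\ell_2<\cdots$ be the $O(L/\varepsilon)$ numbers $2^i(1+j\varepsilon)$ with $-L\le i\le3L+1$ and $0\le j<1/\varepsilon$, and put $\ell_0=0$. Algorithm 1 rounds $\beta$ down to these levels.

**Algorithm 1** PathKG$(\alpha,\Gamma,\lambda,x,\varepsilon)$

**Ensure:** $\nu(x)/(1+\varepsilon)\le\hat\nu\le\nu(x)$.

1. Compute $s$ and $y^*$, and set $\hat\nu\leftarrow0$.
2. For each $b\in\{\Gamma x,-\Gamma x\}$ and each level $\ell_j$ with $j\ge1$:
   - find $w_j=\min\{w\ge0:\beta(w)\ge\ell_j\}$;
   - if $w_j$ exists, add $(\ell_j-\ell_{j-1})f(-sw_j)/s$ to $\hat\nu$.

**Theorem 1.** *The factor $\nu(x)$ can be evaluated to accuracy $\varepsilon$*

*(a) in time $(mL/\varepsilon)^{O(1)}$, using $O(L^2/\varepsilon)$ best-path computations;*

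*(b) in time $m^{O(\log m)}\,(L\log(1/\varepsilon))^{O(1)}$.*

*Proof.* (a) Rounding $\beta$ down changes (3) by a factor of at most $1+\varepsilon$. By (2), the rounded integral is the sum formed in Algorithm 1.

One best-path computation, with ties broken by slope, evaluates $\beta(w)$. Each $w_j$ is zero or a breakpoint of $G$, and so is a ratio of $O(L)$-bit integers. Bisection followed by continued-fraction rounding finds it exactly with $O(L)$ evaluations. All terms of the sum are positive, so each is needed only to relative accuracy $O(\varepsilon)$. Running the algorithm with a constant fraction of $\varepsilon$ proves the claim.

(b) This is Gusfield's argument. Let $n\le m+1$ be the number of vertices. For each pair of vertices, consider the envelope of the lines of all paths between them with at most $2^r$ arcs. Suppose these envelopes have at most $P$ pieces each. An envelope for $2^{r+1}$ arcs is a maximum, over $n$ midpoints, of sums of two of them. It therefore has at most $2nP$ pieces.

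This recursion lists the at most $m(2n)^{\lceil\log_2n\rceil}$ pieces of $G$. A breakpoint $w$ at which the slope jumps by $J$ contributes the positive term $Jf(-s|w|)/s$ to $\nu(x)$, as in equation (14) of Frazier et al. (2009). □

Part (a) uses the network only through linear optimization. It applies equally to spanning trees, matchings and additive models of molecules.

**Remark 2.** For an explicit list of $M$ alternatives, the logarithm in $O(M^2\log M)$ can be removed. The intercepts do not depend on the measurement, so we sort them once, in decreasing order. In this order, only lines that set a new record high or record low in slope are needed for the envelope. These lines arrive already sorted by slope, so each factor costs $O(M)$.

### 3.2. Optimality results

Our main theorem states that neither part of Theorem 1 can be improved, apart from the constant in its exponent.

**Theorem 3.** *Assume ETH. There is $c>0$ such that no algorithm evaluates $\nu(x)$ to accuracy $\varepsilon$ in time*

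$$
(mL)^{O(1)}\,\varepsilon^{-c},
$$

*and none does so in time*

$$
m^{c\log m}\,(L\log(1/\varepsilon))^{O(1)}.
$$

*This holds even when the arcs are independent.*

The obstacle is thus not the particular method of Frazier et al. (2009). No rearrangement of their sum over breakpoints can make high-precision evaluation polynomial. The theorem concerns very small $\varepsilon$, as it must in view of Theorem 1(a).

The same construction applies to a problem that involves no learning. Given independent normal travel times and a deadline, find the path most likely to arrive on time. Nikolova et al. (2006) solve this in time $m^{O(\log m)}$ when some path has mean below the deadline. We know of no earlier hardness result for that case.

**Corollary 4.** *Assume ETH. There is $c>0$ such that the path most likely to arrive on time cannot be found in time $m^{c\log m}L^{O(1)}$. This holds even on acyclic networks in which all arc means and variances are positive and every path has mean below the deadline.*

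Both results are proved in Section A of the Supplement.

## 4. Choosing the measurement

Let $\nu^*=\max_x\nu(x)$, and call a path $x$ an *$r$-approximate decision* if $\nu(x)\ge\nu^*/r$. In this section we consider instances with $\nu^*\ge2^{-L}$. Thus $L$ bounds the range of the answer as well as that of the data.

**Theorem 5.**

*(a) With independent arcs, an $O(L)$-approximate decision can be found in time $(mL)^{O(1)}$.*

*(b) With independent arcs, finding an $L^{1-\delta}$-approximate decision is NP-hard for every $\delta>0$.*

*(c) With correlated arcs, finding a $2^{cL}$-approximate decision is NP-hard for some $c>0$.*

Parts (a) and (b) have a common source. The rivals of the current best path fall into $O(L)$ classes according to the size of their slopes, and within a class one rival accounts for half the value. The best measurement against one rival can be found approximately by dynamic programming. Serving many classes with one measurement is a packing problem.

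Every factor is at most $2^{O(L)}$, so the exponent in part (c) has the largest possible order. Measuring a path generally makes its arcs correlated, and so part (a) need not apply after the first measurement. The proof is in Section B of the Supplement.

## 5. Conclusion

On a network, a candidate measurement can be scored to moderate accuracy without listing the alternatives. Scoring it to high precision takes quasi-polynomial time, and finding the best candidate is NP-hard. This supports an implementation that generates a short list of candidate measurements and scores each against *all* paths with Algorithm 1.

Our lower bounds are worst-case and conditional on ETH or on $\mathrm P\ne\mathrm{NP}$. We have not determined whether they persist on planar networks, or for the beliefs that typically arise during a run of the policy.

---

# Supplement

## A. The lower bound for evaluation

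We first build a network whose paths encode strings of $k$ digits as points on a parabola (Section A.1). We then lift off the parabola every string that violates a constraint (Section A.2). A second network hides all lifted paths beneath its envelope (Section A.3). Comparing two KG factors then reveals whether a solution exists (Section A.4).

### A.1. Paths on a parabola

In this section each arc $e$ carries two weights, $X_e$ and $Y_e$. For a path, $X$ and $Y$ denote their sums, and

$$
D=Y-X^2
$$

is its *excess*. To *scale* a network is to multiply both weights of every arc by the same number.

Suppose a path consists of $K$ subpaths, each scaled by $1/K$, plus an additional contribution $J$ to $Y$. If the subpaths have values $X_i$ and excesses $D_i$ before scaling, then

$$
X=\frac1K\sum_iX_i,\qquad D=\frac1K\sum_iD_i+\frac1K\sum_i(X_i-X)^2+J. \tag{A.1}
$$

Fix a power of two $k\ge2$ and an integer $B\ge2^k$. Put

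$$
W=kB,\qquad \rho=2^{-2k-3},\qquad R=2W/\rho,\qquad u_j=R^{k-j}\quad(0\le j\le k).
$$

We define networks $H_j(\gamma)$ and $A_j(\gamma)$ recursively. Each has entries and exits numbered $0,\dots,W$.

- $H_0(\gamma)$ has one arc from entry $b$ to exit $b$ for each $b$, with weights $(\gamma b,\gamma^2b^2)$.
- $A_j(\gamma)$ consists of $H_{j-1}(\gamma_1)$ followed by $H_{j-1}(\gamma_2)$, both scaled by $1/2$, where $\gamma_1=2\gamma-2u_j$ and $\gamma_2=2u_j$. For each digit $d\in\{1,\dots,B\}$ and each $b$ with $b+d\le W$, a *link* joins exit $b$ of the first to entry $b+d$ of the second. The link has *label* $(j,d)$ and weights
$$
\Big(0,\ -\tfrac14\big(\gamma_2(b+d)-\gamma_1b\big)^2\Big).
$$
- $H_j(\gamma)$ consists of $A_j(\gamma)$ followed by a copy of $A_j(\gamma)$ with every arc reversed, both scaled by $1/2$. Exits with equal numbers in the two copies are identified. The entries of the reversed copy become the exits of $H_j(\gamma)$.

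We read paths through reversed copies backwards.

Let $H$ be $H_k(0)$, with entry $0$ as source and exit $0$ as sink. Every copy of $H_j(\gamma)$ inside $H$ satisfies

$$
|\gamma|\le3u_j/R\le u_j/2. \tag{A.2}
$$

This is clear for $j=k$. It passes from $j$ to $j-1$ because $|\gamma_1|,|\gamma_2|\le3u_j=3u_{j-1}/R$.

A path is *consistent to level $j$* if, for each $i\le j$, all its labels $(i,\cdot)$ show the same digit $d_i$. We then write $P_j=\sum_{i\le j}u_id_i$, with $P_0=0$.

**Lemma A.1.** *Consider a path through $H_j(\gamma)$ from entry $b$.*

*(i) If it is consistent to level $j$, then it leaves at exit $b$, with $X=\gamma b+P_j$ and $D=0$. Such a path exists for every digit string with $b+\sum_{i\le j}d_i\le W$.*

*(ii) If $j\ge1$, the path is consistent to level $j-1$, and its two level-$j$ links show digits $d$ and $d'$, then*

$$
D=\tfrac14(u_j-\gamma)^2(d-d')^2.
$$

*Proof.* We use induction on $j$. The case $j=0$ is immediate.

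Take a path through $A_j(\gamma)$ from entry $b$ that is consistent to level $j-1$ and whose link shows $d$. By induction, its two subpaths have zero excess and values

$$
X_1=\gamma_1b+P_{j-1},\qquad X_2=\gamma_2(b+d)+P_{j-1}.
$$

The variance term in (A.1) is $(X_1-X_2)^2/4$, and the link cancels it. The path therefore leaves at exit $b+d$, with

$$
X=\gamma b+P_{j-1}+u_jd,\qquad D=0.
$$

Now take a path as in (ii). Its second half, read backwards, starts from the entry $b'$ for which $b'+d'=b+d$. Both halves have zero excess, and their values differ by

$$
\gamma(b-b')+u_j(d-d')=(u_j-\gamma)(d-d').
$$

Equation (A.1) gives (ii). When $d=d'$ we have $b'=b$, which gives the formulas in (i).

For existence, follow the links that show the required digits. No vertex number on the resulting path exceeds $b+\sum_{i\le j}d_i$. □

Let

$$
T=\Big\{\sum_{i=1}^ku_id_i:\ 1\le d_i\le B\Big\}.
$$

For each $t\in T$, the network $H$ has a source–sink path with $X=t$ and $D=0$.

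### A.2. Checking constraints

A *constraint problem* has $k$ variables with values in $\{1,\dots,B\}$, and a list of forbidden pairs $\{(i,d),(j,d')\}$ with $i\ne j$. It is *satisfiable* if some assignment contains no forbidden pair.

Given such a problem, we build a network $N_1$ from $k$ blocks in series, each scaled by $1/k$. Block $i$ consists of $B$ parallel copies of $H$, indexed by $(i,d)$ for $1\le d\le B$. In copy $(i,d)$, a link labeled $(j,d')$ receives a *penalty* in either of two cases:

- $j=i$ and $d'\ne d$;
- the pair $\{(i,d),(j,d')\}$ is forbidden.

A penalty adds $1$ to the link's weight $Y_e$, after all scaling.

**Lemma A.2.** *Consider a source–sink path of $H$ or of $N_1$.*

*(i) If it is consistent to level $k$, then $X\in T$ and $D$ is its number of penalties.*

*(ii) Otherwise, let $j$ be the first level at which it is inconsistent. Then*

$$
D\ge2\rho^2u_j^2,\qquad\text{and}\qquad|X-t|\le4Wu_j\ \text{ for some }t\in T.
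$$

*In particular $D\ge0$ always, and $N_1$ has a path with $D=0$ exactly when the problem is satisfiable.*

*Proof.* Part (i) follows from Lemma A.1(i) and (A.1).

For (ii), first split the path into its subpaths through copies of $H_{j-1}$. By Lemma A.1(i) and (A.2), each has value within $3Wu_j$ of $P_{j-1}$. Their average $X$ does too. The point $t=P_{j-1}+\sum_{i\ge j}u_i$ lies in $T$ and is within $2u_j$ of $P_{j-1}$. This proves the bound on $|X-t|$.

Next split the path into its $K\le k4^k\le16^k$ subpaths through copies of $H_j$, and apply (A.1). The term $J$ collects the penalties and the links of levels $l>j$. Before scaling, a level-$l$ link has $Y_e\ge-(5Wu_l)^2/4$. The scale factors of the level-$l$ links on the path sum to one. Hence

$$
J\ge-\tfrac{25}4W^2\sum_{l>j}u_l^2\ge-\frac{7W^2u_j^2}{R^2}\ge-2\rho^2u_j^2.
$$

By Lemma A.1(ii), every subpath has $D_i\ge0$. There are two cases.

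- Some subpath shows two different level-$j$ digits. By Lemma A.1(ii) and (A.2), it has $D_i\ge u_j^2/16$.
- Every subpath is consistent to level $j$, and two of them show different level-$j$ digits. By Lemma A.1(i) and (A.2), their values differ by at least $u_j-6Wu_j/R\ge u_j/2$. Then $\sum_i(X_i-X)^2\ge u_j^2/8$.

In either case the first two terms of $D$ in (A.1) total at least $u_j^2/(16K)\ge4\rho^2u_j^2$. Adding $J$ proves (ii).

Finally, a consistent path without penalties must use copy $(i,d_i)$ in block $i$. In that copy it meets every label $(j,d_j)$, so its digits contain no forbidden pair. Conversely, a satisfying assignment defines such a path. □

### A.3. A reference envelope

Associate with each path the line

$$
2X\tau-Y=\tau^2-(\tau-X)^2-D,\qquad\tau\in\mathbb R. \tag{A.3}
$$

By Lemma A.2, the envelope of $N_1$ touches $\tau^2$ exactly when the problem is satisfiable. Inconsistent paths can also appear on that envelope, and their contribution to an integral must be removed.

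For this purpose, consider the offsets

$$
o=i\rho u_j,\qquad 1\le j\le k,\quad i\in\mathbb Z,\quad|i|\le4W/\rho.
$$

For each offset, take a copy of $H$ with every $Y_e$ replaced by $Y_e+2oX_e$, and precede it by an arc with weights $(o,\,o^2+\rho^2)$. This adds $o$ to the value of each path and $\rho^2$ to its excess. Let $N_0$ be the parallel union of these networks.

Every path of $N_0$ has $D\ge\rho^2$. For each $t\in T$ and each offset $o$, some path of $N_0$ has $X=t+o$ and $D=\rho^2$.

Let $F_0$ and $F_1$ be the upper envelopes of the lines (A.3) for $N_0$ and $N_1$.

**Lemma A.3.** *If the problem is unsatisfiable, then $F_1\le F_0$ on $\mathbb R$. If it is satisfiable, there is $t\in T$ such that*

$$
F_1(\tau)\ge\max\{0,F_0(\tau)\}+\rho^2/2\qquad\text{for }|\tau-t|\le\rho/2.
$$

*Proof.* Suppose the problem is unsatisfiable. A consistent path of $N_1$ has $X\in T$ and $D\ge1$. Its line lies below that of a path of $N_0$ with offset zero.

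For an inconsistent path, Lemma A.2(ii) lets us write $X=pX_-+(1-p)X_+$ with $p\in[0,1]$. Here $X_-$ and $X_+$ are the values of two paths of $N_0$ with excess $\rho^2$, and $X_+-X_-=\rho u_j$. Since $u_j\ge1$,

$$
pY_-+(1-p)Y_+=X^2+p(1-p)\rho^2u_j^2+\rho^2\le X^2+2\rho^2u_j^2\le Y.
$$

The path's line therefore lies below a convex combination of two lines of $N_0$, and hence below $F_0$.

Now suppose the problem is satisfiable. Some path of $N_1$ has $X=t\ge1$ and $D=0$. On the stated interval, (A.3) gives $F_1\ge\tau^2-\rho^2/4$. On the same interval, $\max\{0,F_0\}\le\tau^2-\rho^2$. □

The network $H$ has $O(4^kBW)$ arcs, and $2^k\le B$. Both $N_0$ and $N_1$ therefore have $B^{O(1)}$ arcs and can be built in time $B^{O(1)}$. Their weights are dyadic rationals with $O(k\log B)$ bits. We discard arcs that lie on no source–sink path.

### A.4. From networks to beliefs

*Proof of Theorem 3.* Take a graph with $N$ vertices, and a power of two $k$ with $\sqrt N/2<k\le\sqrt N$. Pad the graph with isolated vertices and divide it into $k$ groups of $\lceil N/k\rceil$ vertices. Let each variable range over the $B=3^{\lceil N/k\rceil}\ge2^k$ colorings of one group. Forbid a pair of colorings if it makes an edge within or between the two groups monochromatic. The resulting problem is satisfiable exactly when the graph is 3-colorable.

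Let $N^{(0)}=N_0$, and let $N^{(1)}$ be the parallel union of $N_0$ and $N_1$. We turn each into a belief with independent arcs.

*Variances.* Number the vertices of $N^{(1)}$ in topological order, from $0$ at the source to $n$ at the sink. Let $\pi_e\ge1$ be the increase in this number along arc $e$. For an integer $C\ge2\max_e|X_e|$, put

$$
v_e=2X_e+C\pi_e\ge0.
$$

The $v_e$ along any path sum to $2X+Cn$. Let $V$ be the sum of all the $v_e$. Let $s$ and $U$ be the smallest powers of two with $s^2>V$ and $U\ge1+\max T$.

*The belief.* Split each arc $e$ of $N^{(i)}$ into three arcs in series. The middle one has mean $-Y_e/(sU)$ and variance $v_e$. The other two are identically zero. Add a direct source–sink arc that is also identically zero.

List the middle arcs in the topological order of their original tails. Join the source, these arcs and the sink into a single path $x$, using new arcs that we call *connectors*. The graph remains acyclic. Each connector has the deterministic reward $-\kappa/(sU)$, where $\kappa$ is chosen below. Choose $\lambda>0$ so that $s_x=s$. Let $\nu_i$ be the KG factor of $x$ in this belief.

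*The two factors.* Put $\tau=UZ$. Multiply the lines in (1) by $sU$. A path of $N^{(i)}$ then has line $2X\tau-Y+Cn\tau$, and the direct arc has line zero. A path that uses a connector has line at most $V\tau^++\bar Y-\kappa$, where $\bar Y=\sum_e|Y_e|$.

Put $g=\rho^3/(10U)$, and take $\kappa=\lceil\bar Y+4(VU)^2/g\rceil$. Paths without connectors have $Y\ge X^2\ge0$, so the largest mean is zero. Writing $F^{(0)}=F_0$ and $F^{(1)}=\max\{F_0,F_1\}$, we obtain

$$
sU\nu_i=\mathbb E\max\{0,\,F^{(i)}(\tau)+Cn\tau\}+\eta_i,
$$

where

$$
0\le\eta_i\le\mathbb E\big(VUZ-(\kappa-\bar Y)\big)^+\le\frac{(VU)^2}{\kappa-\bar Y}\le\frac g4.
$$

If the problem is unsatisfiable, Lemma A.3 gives $sU(\nu_1-\nu_0)\le g/4$.

If it is satisfiable, the integrand for $i=1$ is everywhere at least that for $i=0$. It is larger by at least $\rho^2/2$ on an interval of $Z$ that has length $\rho/U$ and lies in $[0,1]$. Hence

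$$
sU(\nu_1-\nu_0)\ge\frac{\rho^3\varphi(1)}{2U}-\frac g4\ge\frac{3g}4.
$$

Since $sU\nu_i\le VU$, evaluating both factors to accuracy $\varepsilon=g/(32VU)$ distinguishes the two cases.

*Running time.* The instances have

$$
m=B^{O(1)}=2^{O(\sqrt N)},\qquad L=O(k\log B)=O(N),\qquad 1/\varepsilon=2^{O(N)},
$$

with absolute implied constants. Either running time in the theorem would decide 3-colorability in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts (H1). □

*Proof of Corollary 4.* Use the network $N_1$ for the same coloring problem, with $\pi_e$ and $n$ defined by a topological numbering of its vertices. Take an integer $C>1+3\max_e\max\{|X_e|,|Y_e|\}$, and put $o=nC$. Give arc $e$ a normal travel time with

$$
\text{mean }\ C\pi_e-X_e>0,\qquad\text{variance }\ Y_e+2oX_e+nC^2\pi_e>0.
$$

A path then has mean $o-X$ and variance $(o+X)^2+D$, and $o+X>0$. With deadline $2o$, it arrives on time with probability

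$$
\Phi\left(\frac{o+X}{\sqrt{(o+X)^2+D}}\right).
$$

By Lemma A.2 this is at most $\Phi(1)$, with equality exactly when $D=0$. The most reliable path therefore has zero excess exactly when the graph is 3-colorable. The running-time calculation is as before. □

## B. Proof of Theorem 5

### B.1. The approximation algorithm

Let $y^*$ maximize $y'\alpha$. Put $\Delta_y=(y^*-y)'\alpha\ge0$ and $\beta_{xy}=(y-y^*)'\Gamma x$, so that

$$
\nu(x)=\mathbb E\max_y\big(-\Delta_y+\beta_{xy}Z/s_x\big).
$$

The value of measuring $x$ against the single rival $y$ is

$$
\nu(x,y)=\mathbb E\big(-\Delta_y+\beta_{xy}Z/s_x\big)^+=\frac{|\beta_{xy}|}{s_x}\,f\Big(-\frac{\Delta_ys_x}{|\beta_{xy}|}\Big),
$$

interpreted as zero if $\beta_{xy}=0$.

**Lemma B.1.** *With independent arcs, $\max_y\nu(x,y)\le\nu(x)\le16L\max_y\nu(x,y)$.*

*Proof.* The first inequality holds because the maximum defining $\nu(x)$ includes both $y$ and $y^*$.

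For the second, group the paths with $\beta_{xy}\ne0$ by the sign of $\beta_{xy}$ and by $\lfloor\log_2|\beta_{xy}|\rfloor$. Since $2^{-L}\le|\beta_{xy}|\le2^{2L}$, there are at most $8L$ groups. In each group choose the path with the smallest $\Delta_y/|\beta_{xy}|$. The positive part of any line in the group is at most twice the positive part of the chosen line. Summing over groups proves the claim. □

*Proof of Theorem 5(a).* By Lemma B.1, it suffices to maximize $\nu(x,y)$ over pairs within a constant factor.

Represent a pair $(x,y)$ as a path through a product network whose vertices are pairs of vertices. At each step, the path whose current vertex is earlier in topological order advances by one arc. When the current vertices coincide, both advance. An arc shared by $x$ and $y$ is thus traversed by both in the same step.

Three quantities are additive along the product path:

- $\beta_{xy}=\sum_e\Gamma_{ee}x_e(y_e-y^*_e)$;
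- $x'\Gamma x$, with nonnegative terms;
- $\Delta_y$, with nonnegative terms, namely the reduced costs of the best-path problem.

We apply the usual rounding scheme for multicriteria paths (see Papadimitriou and Yannakakis, 2000), with $\delta=1/L$. For each of the two nonnegative quantities, try every budget that is zero or a power of $1+\delta$ in the possible range. Discard steps that exceed a budget. For each positive budget, round the remaining terms down to multiples of $\delta/(2m)$ times that budget. Then maximize and minimize $\beta_{xy}$ exactly by dynamic programming, subject to the rounded totals meeting the budgets.

This takes time $(mL)^{O(1)}$. It produces a list containing a pair whose $|\beta_{xy}|$ is at least that of the optimal pair, and whose $\Delta_y$ and $x'\Gamma x$ are at most $(1+\delta)^2$ times as large.

Let $c=\Delta_ys_x/|\beta_{xy}|$ at the optimal pair. That pair has $\nu(x,y)\ge2^{-L}/(16L)$ and $|\beta_{xy}|/s_x\le2^{3L}$, so $c^2=O(L)$. The derivative of $\log f(-c)$ has size $\Phi(-c)/f(-c)=O(1+c)$. Multiplying $c$ by at most $(1+\delta)^3$ therefore loses only a constant factor. The best pair on the list, judged to constant relative accuracy, gives the required $x$. □

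### B.2. Hardness with independent arcs

*Proof of Theorem 5(b).* Take a graph with $n\ge3$ vertices. By adding a vertex adjacent to all others, we may assume that none is isolated.

Choose a power of two $a$ with $n\ln n\le a^2<4n\ln n$. For vertex $i\in\{1,\dots,n\}$, put $a_i=a+i/a\le2a$. Choose $b_i$, equal to $\deg(i)$ times a power of two, so that

$$
1\le b_i\varphi(a_i)/a^2\le4.
$$

Let $\bar b=\sum_ib_i$. Let $s$ be the smallest power of two with $s\ge a^2\bar b$, and put $\lambda=s^2$.

*The network.* There is one stage for each edge of the graph, and the stages are placed in series. The stage for edge $\{i,j\}$ has two parallel branches, one for each endpoint. The branch for $i$ consists of a connector, a random arc of mean zero and variance $sb_i/\deg(i)$, and a second connector. Connectors have the deterministic reward $-\lceil\bar b^2\rceil$.

For each vertex $i$, add deterministic arcs that join the source, the random arcs of $i$ in stage order, and the sink. The first of these arcs has reward $-a_ib_i$ and the others have reward zero. Call the resulting path *lane $i$*. Finally, add a direct arc of reward zero.

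The only paths without connectors are the lanes and the direct arc. All the data have $O(n\log n)$ bits.

Let $S(x)$ be the set of vertices all of whose random arcs lie on $x$. A path uses at most one random arc in each stage, so $S(x)$ is independent. Every independent set is contained in $S(x)$ for some $x$.

Put $\omega=s/s_x$. Since $x'\Gamma x\le s\bar b$, we have $1\le\omega^{-2}\le1+a^{-2}$. If $x$ contains a fraction $q_i$ of the random arcs of $i$, then lane $i$ has line

$$
b_i(\omega q_iZ-a_i).
$$

*Upper bound.* We bound the envelope by the sum of the positive parts of the lines, and use (2).

- A lane with $q_i=1$ contributes at most $b_if(-a_i)\le4$.
- Any other lane has $q_i\le1-1/n$. It contributes at most $b_if(-a_i(1+1/n))\le4e^{-a^2/n}\le4/n$.
- All paths with connectors together contribute at most $\mathbb E(\bar bZ-\bar b^2)^+\le1$.

Hence $\nu(x)\le4|S(x)|+5$.

*Lower bound.* The intervals $[a_i/\omega,\ a_i/\omega+1/a]$ have disjoint interiors. On the $i$th interval, $z^2\le a_i^2+11$. For $i\in S(x)$, integrating the line of lane $i$ over that interval gives at least

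$$
\frac{\omega\,b_i\,\varphi(a_i)\,e^{-11/2}}{2a^2}\ge c_1,
$$

for an absolute constant $c_1>0$. The envelope is nonnegative everywhere, so $\nu(x)\ge c_1|S(x)|$.

In particular $\nu^*\ge c_1$, and we may take $L=O(n\log n)$. An $r$-approximate decision yields an $O(r)$-approximate independent set: take $S(x)$, or a single vertex if $S(x)$ is empty. With $r=L^{1-\delta}=O(n^{1-\delta/2})$, the claim follows from (H2). □

### B.3. Hardness with correlated arcs

*Proof of Theorem 5(c).* Take a graph with $n$ vertices, $E\ge1$ edges and Laplacian $\Lambda$. Then $Q=\max_{y\in\{\pm1\}^n}y'\Lambda y$ is four times its maximum cut, and $2E\le Q\le4E$.

The network has a direct arc of reward zero, whose own KG factor is zero. In parallel with it is an arc of reward $-\Delta$, followed by $n$ pairs of parallel arcs. The arcs of the $i$th pair have rewards $\zeta_i$ and $-\zeta_i$, where $\zeta\sim\mathcal N(0,\Lambda)$.

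Identify the indirect paths with $\{\pm1\}^n$. By (1),

$$
\nu(x)=\frac{2\beta(x)}{s_x}\,f\Big(-\frac{\Delta s_x}{\beta(x)}\Big),\qquad \beta(x)=\max_yy'\Lambda x.
$$

By Cauchy–Schwarz, $\beta(x)\le Q$, with equality at a maximum cut $x^*$.

Choose powers of two $s$ and $\Delta$ with $2000E\le s^2<8000E$ and $\sqrt n\le\Delta s/E<2\sqrt n$. Put $\lambda=s^2$. Then $s\le s_x\le1.001s$ for every $x$, and

$$
c_*=\Delta s_{x^*}/Q=\Theta(\sqrt n).
$$

We may therefore take $L=\Theta(n)$, with $\nu(x^*)\ge2^{-L}$.

If $\beta(x)\le0.98Q$, then $\Delta s_x/\beta(x)\ge1.019\,c_*$. By (2),

$$
\nu(x)\le e^{-0.019c_*^2}\,\nu(x^*)=2^{-\Omega(L)}\,\nu(x^*).
$$

For small $c$ and large $n$, every $2^{cL}$-approximate decision therefore has $\beta(x)>0.98Q$.

Let $y$ be the vector of signs of $\Lambda x$, so that $y'\Lambda x=\beta(x)$. Cauchy–Schwarz gives

$$
y'\Lambda y\ge\beta(x)^2/Q>0.96\,Q.
$$

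Thus $y$ approximates the maximum cut within a ratio $0.96>16/17$, and (H3) completes the proof. □
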